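\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\spec}[1]{\lVert#1\rVert_{2}}
\newcommand{\mx}[1]{\lvert#1\rvert_{\infty}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{A Short Proof of Rank and Sign Recovery in Low Rank and Sparse
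Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}. The LOREC estimator of \citet{Luo11} splits a
sample covariance into a low rank matrix and a sparse matrix by penalized least
squares. Luo's main theorem states that it recovers the rank of the first
component and the signs of the second, and bounds their errors under the
spectral norm and the max norm. This paper gives a short proof of the whole
theorem. The proof minimizes the objective over a spectral norm ball, and shows
by two soft-thresholding steps that the constraint is inactive. It needs no
dual certificate, nonconvex auxiliary problem or fixed point theorem. All
constants are explicit, the minimizer is shown to be unique, and the required
size of the smallest nonzero singular value drops from order
$\lambda/\xi^{2}$ to order $\lambda/\xi$, where $\lambda$ is the nuclear norm
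penalty level and $\xi\le1$ measures coherence.

\section{Introduction}\label{sec:intro}

A covariance matrix often carries discrete information about the model behind
the data. Under a factor model, for example, it is the sum of a matrix whose
rank counts the factors and a matrix whose nonzero entries mark the correlated
errors. A small estimation error does not reveal this information, because an
arbitrarily small perturbation can change both a rank and a support. Exact
recovery therefore calls for its own analysis.

Let $\bX_{1},\dotsc,\bX_{n}\in\mathbb{R}^{p}$ be iid Gaussian vectors with an
arbitrary mean and with covariance
\begin{equation}\label{eq:model}
\bSig^{*}=\bL^{*}+\bS^{*},
\end{equation}
where $\bL^{*}$ has low rank and $\bS^{*}$ is sparse. Write $\bar{\bX}$ for
their average and
$\bSig_{n}=(n-1)^{-1}\sum_{i}(\bX_{i}-\bar{\bX})(\bX_{i}-\bar{\bX})^{T}$ for
their sample covariance. \citet{Luo11} fitted \eqref{eq:model} to $\bSig_{n}$
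under the Frobenius loss with nuclear norm and $\ell_{1}$ penalties, and named
the resulting estimator LOREC. Theorem 1 of that paper guarantees exact rank
and sign recovery, with a separate error bound for each component.

The coherence measures in that theorem were introduced by \citet{CSPW11} for
noiseless decompositions; see also \citet{CLMW11}. Error bounds under noise
were obtained by \citet{HKZ11} and \citet{ANW12}. \citet{CPW12}, hereafter CPW,
proved exact rank and sign recovery from samples for a likelihood estimator of
the inverse covariance. They first solve a nonconvex problem constrained to the
sparse and low rank varieties, then pass to a problem constrained to tangent
spaces, and finally verify the subgradient conditions of the original problem.
Throughout, they must control how the tangent space turns as the low rank
matrix moves. Luo's analysis extends these ideas to LOREC,\footnote{This
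description rests on the main text of \citet{Luo11} and on the account in
\citet{FM20}. We make no use of Luo's online supplement.} and \citet{FM20}
carried the result over to growing eigenvalues. Recently, \citet{PS26} built a
primal--dual witness for a likelihood estimator from a chart of the low rank
variety and Brouwer's theorem.

This paper shows that LOREC does not need such constructions. Apart from
standard concentration of $\bSig_{n}$, our proof consists of three
observations.
\begin{enumerate}
\item Low rank step: if $\bS$ is near $\bS^{*}$ in the spectral norm, then the
best $\bL$ given $\bS$ has the correct rank and is near $\bL^{*}$ in every
entry.
\item Sparse step: the best $\bS$ given this $\bL$ has no false nonzero entry,
and it lies in a smaller spectral norm ball than the one we started from.
\item Convexity: a minimizer over the original ball is thus an interior point,
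and so it is the LOREC estimator.
\end{enumerate}

The closest argument that we know is the analysis of a nonconvex robust PCA
algorithm by \citet{NNSAJ14}. The idea of alternating between an entrywise
bound for the low rank part and a support inclusion for the sparse part is
taken from there. Our use of it differs in two ways. First, they follow the
iterates of a hard-thresholding algorithm, whereas we apply a single round to
the minimizer of a convex program. Second, their entrywise bound comes from a
series expansion of eigenvectors, whereas ours comes from one pseudoinverse
identity. This identity expresses the known fact that the low rank variety is
flat up to second order; see Section 2.3 of CPW and Lemma 4.1 of
\citet{WCCL16}. Two other ingredients are also familiar: reading off a rank
from singular values thresholded at the noise level \citep{BSW11}, and
localizing a convex estimator to a ball \citep[e.g.][]{RBLZ08}. Our
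contribution is to combine these into a direct proof for LOREC.

Section \ref{sec:method} recalls the estimator and lists the tools. Section
\ref{sec:stat} states Luo's theorem and the deterministic result behind it, and
Section \ref{sec:discuss} discusses the scope of the argument. Complete proofs
are in the supplementary materials at the end of the paper.

\medskip
\textbf{Notations} For a matrix $\bM$, we write $\Lambda_{i}(\bM)$ for its
$i$th largest singular value, $\spec{\bM}=\Lambda_{1}(\bM)$ and
$\lVert\bM\rVert_{*}=\sum_{i}\Lambda_{i}(\bM)$. The entrywise $\ell_{1}$,
$\ell_{2}$ and $\ell_{\infty}$ norms are $|\bM|_{1}$, $|\bM|_{F}$ and
$\mx{\bM}$, so that $\mx{\bM}\le\spec{\bM}$. The Moore--Penrose pseudoinverse
is $\bM^{+}$. Recall that $\bM\bM^{+}\bM=\bM$, that $\bM\bM^{+}$ is an
orthogonal projection, and that $\spec{\bM^{+}}=1/\Lambda_{r}(\bM)$ when
$\rank(\bM)=r\ge1$. The coordinate vectors are $\be_{1},\dotsc,\be_{p}$.

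\section{Method}\label{sec:method}

For $\lambda,\rho>0$, the LOREC estimator $(\hat{\bL},\hat{\bS})$ minimizes the
convex function
\begin{equation}\label{eq:obj}
F(\bL,\bS)=\frac{1}{2}|\bL+\bS-\bSig_{n}|_{F}^{2}
+\lambda\lVert\bL\rVert_{*}+\rho|\bS|_{1}
\end{equation}
over pairs of real $p\times p$ matrices.

With one component fixed, the other has a closed form. Let
$\mathcal{T}_{\rho}$ replace each entry $x$ of a matrix by
$\sign(x)\max(|x|-\rho,0)$. Let $\mathcal{D}_{\lambda}$ keep the singular
vectors and replace each singular value $x$ by $\max(x-\lambda,0)$. Then
\begin{align}
F(\,\cdot\,,\bS)&\quad\text{has the unique minimizer}\quad
\mathcal{D}_{\lambda}(\bSig_{n}-\bS),\label{eq:lstep}\\
F(\bL,\,\cdot\,)&\quad\text{has the unique minimizer}\quad
\mathcal{T}_{\rho}(\bSig_{n}-\bL).\label{eq:sstep}
\end{align}
Statement \eqref{eq:lstep} is Theorem 2.1 of \citet{CCS10}, and
\eqref{eq:sstep} is its scalar case applied to each entry. \citet{Luo11} used
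these two operators to compute the estimator; here they drive the statistical
analysis. By their definitions,
\[
\spec{\mathcal{D}_{\lambda}(\bM)-\bM}\le\lambda
\quad\text{and}\quad
\mx{\mathcal{T}_{\rho}(\bM)-\bM}\le\rho.
\]
The only perturbation result that we quote is Weyl's inequality,
$|\Lambda_{i}(\bM)-\Lambda_{i}(\bM')|\le\spec{\bM-\bM'}$ for all $i$
\citep[Theorem 3.3.16]{HJ94}.

\section{Theoretical Guarantees}\label{sec:stat}

We state the result for Gaussian samples first, followed by the deterministic
result from which it is derived.

\subsection{Results for Recovering Rank and Signs}

Let $r=\rank(\bL^{*})\ge1$ and $\sigma=\Lambda_{r}(\bL^{*})$. Let $\Omega$ be
the space of matrices that vanish wherever $\bS^{*}$ does, and let
\[
T=\{\bL^{*}\mathbf{A}+\mathbf{B}\bL^{*}:
\mathbf{A},\mathbf{B}\in\mathbb{R}^{p\times p}\}.
\]
This is the usual tangent space
$\{\mathbf{U}\mathbf{Y}_{1}^{T}+\mathbf{Y}_{2}\mathbf{V}^{T}\}$ attached to the
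compact SVD $\bL^{*}=\mathbf{U}\mathbf{D}\mathbf{V}^{T}$. The coherence
measures $\xi=\xi(T)$ and $\mu=\mu(\Omega)$ are the smallest nonnegative
numbers such that
\begin{equation}\label{eq:coh}
\mx{\bN}\le\xi\spec{\bN}\quad\text{for all }\bN\in T,\qquad
\spec{\bN}\le\mu\mx{\bN}\quad\text{for all }\bN\in\Omega.
\end{equation}
Note that $0<\xi\le1$. The assumption $r\ge1$ is implicit in Luo's theorem,
whose penalty level involves $1/\xi$. Finally, $\mathcal{U}(\epsilon_{0})$
denotes the class of matrices with all singular values in
$[\epsilon_{0},1/\epsilon_{0}]$.

\begin{thm}\label{thm:main}
Fix $\epsilon_{0}>0$, $a>0$ and $C_{1}\ge28(a+3)/\epsilon_{0}$. Assume that
$\bSig^{*}\in\mathcal{U}(\epsilon_{0})$, $\mu\xi\le1/54$ and $n\ge p$, and take
\[
\lambda=C_{1}\max\left(\frac{1}{\xi}\sqrt{\frac{\log p}{n}},
\sqrt{\frac{p}{n}}\right),\qquad
\rho=\gamma\lambda,\qquad
\gamma\in\left[9\xi,\frac{1}{6\mu}\right].
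\]
Assume also that
\begin{equation}\label{eq:signal}
\sigma>\frac{6\lambda}{\xi^{2}}\qquad\text{and}\qquad
|S_{ij}^{*}|>\frac{\lambda}{3\mu}\quad\text{whenever }S_{ij}^{*}\ne0.
\end{equation}
Then, with probability greater than $1-3p^{-a}$, the minimizer
$(\hat{\bL},\hat{\bS})$ of \eqref{eq:obj} is unique and satisfies
\begin{gather*}
\rank(\hat{\bL})=\rank(\bL^{*}),\qquad\sign(\hat{\bS})=\sign(\bS^{*}),\\
\spec{\hat{\bL}-\bL^{*}}\le2\lambda,\qquad\mx{\hat{\bS}-\bS^{*}}\le2\rho.
\end{gather*}
The same conclusion holds if \eqref{eq:signal} is weakened to
\begin{equation}\label{eq:weak}
\sigma\ge\frac{6\lambda}{\xi}\qquad\text{and}\qquad
|S_{ij}^{*}|>2\rho\quad\text{whenever }S_{ij}^{*}\ne0.
\end{equation}
\end{thm}

Under \eqref{eq:signal}, this is Theorem 1 of \citet{Luo11}, with the same
bound $1/54$ and the same interval for $\gamma$. The constants left unspecified
there take the values $C_{2}=6$, $C_{3}=1/3$, $C_{4}=3$, $C_{5}=a$ and $C=2$.
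Condition \eqref{eq:weak} saves a factor $1/\xi$ in the requirement on
$\sigma$. This factor is of order $\sqrt{p/r}$ for the most incoherent
matrices.

\subsection{Results for General Input Matrices}

The sampling model enters only through two norms of $\bSig_{n}-\bSig^{*}$. In
this subsection, $\bSig_{n}$ may be any real $p\times p$ matrix, such as a
thresholded or robust covariance estimate.

\begin{thm}\label{thm:det}
Let $\bE=\bSig_{n}-\bL^{*}-\bS^{*}$ and $\lambda,\rho>0$. Assume that
\begin{equation}\label{eq:det}
9\xi\lambda\le\rho,\qquad6\mu\rho\le\lambda,\qquad
\spec{\bE}\le\lambda/2,\qquad\mx{\bE}\le\rho/3,
\end{equation}
and that $\sigma\ge6\lambda/\xi$. Then \eqref{eq:obj} has a unique minimizer
$(\hat{\bL},\hat{\bS})$, and
\begin{gather*}
\rank(\hat{\bL})=r,\qquad\spec{\hat{\bL}-\bL^{*}}\le2\lambda,\qquad
\mx{\hat{\bL}-\bL^{*}}\le6\xi\lambda,\\
\hat{\bS}\in\Omega,\qquad\mx{\hat{\bS}-\bS^{*}}\le2\rho.
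\end{gather*}
\end{thm}

Theorem \ref{thm:det} puts no lower bound on the nonzero entries of $\bS^{*}$.
Small entries may be missed, but they do not affect the rank or the error
bounds, and they cause no false positives. The next result, which is not needed
for Theorem \ref{thm:main}, shows that the order $\lambda/\xi$ in Theorem
\ref{thm:det} cannot be lowered.

\begin{prop}\label{prop:sharp}
Let $\bu=(1,\dotsc,1,0)^{T}/\sqrt{p-1}$, $\bL^{*}=\sigma\bu\bu^{T}$,
$\bS^{*}=\mathbf{0}$, $\bE=\frac{\lambda}{2}(\bu\be_{p}^{T}+\be_{p}\bu^{T})$
and $\rho=9\xi\lambda$. Then \eqref{eq:det} holds. If
$2\lambda\le\sigma\le\lambda/(99\xi)$, a nonempty range for large $p$, then no
minimizer of \eqref{eq:obj} has $\hat{\bS}\in\Omega$.
\end{prop}

\section{Discussion}\label{sec:discuss}

We have derived the recovery theorem for LOREC from the two thresholding rules
that are used to compute it. The proof is short because these rules produce the
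rank and the support by themselves. Neither structure has to be imposed on an
auxiliary problem and certified afterwards.

The closed forms \eqref{eq:lstep} and \eqref{eq:sstep} rely on the Frobenius
loss. Our argument therefore does not replace those of CPW or \citet{PS26},
which handle the more difficult log-determinant loss. It would be interesting
to find an equally short proof in that setting.

The noise in Proposition \ref{prop:sharp} is chosen adversarially. We make no
claim that $\sigma\gtrsim\lambda/\xi$ is necessary for Gaussian samples. Any
improvement there would have to use more about $\bE$ than the two norm bounds
in \eqref{eq:det}.

\appendix
\section{Supplementary Materials: Proofs}

\subsection{Proof of Theorem \ref{thm:det}}

The first inequality in \eqref{eq:coh} concerns tangent directions at
$\bL^{*}$. The following lemma extends it to differences of matrices in
\[
\mathcal{L}=\{\bL:\rank(\bL)\le r,\ \spec{\bL-\bL^{*}}\le2\lambda\}.
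\]

\begin{lem}\label{lem:flat}
If $\sigma\ge6\lambda/\xi$, then every matrix in $\mathcal{L}$ has rank $r$,
and
\[
\mx{\bL_{1}-\bL_{2}}\le3\xi\spec{\bL_{1}-\bL_{2}}
\qquad\text{for all }\bL_{1},\bL_{2}\in\mathcal{L}.
\]
\end{lem}

\begin{proof}
For $\bL\in\mathcal{L}$, Weyl's inequality and $\xi\le1$ give
$\Lambda_{r}(\bL)\ge\sigma-2\lambda\ge4\lambda/\xi$. Hence $\rank(\bL)=r$ and
\begin{equation}\label{eq:pinv}
\spec{\bL-\bL^{*}}\,\spec{\bL^{+}}\le\xi/2.
\end{equation}
Put $\bN=\bL_{1}-\bL_{2}$ and $\bP=\bI-\bL_{1}\bL_{1}^{+}$. Since
$\bP\bN=-\bP\bL_{2}$, we have $\bP\bN=\bP\bN\bL_{2}^{+}\bL_{2}$, that is,
\[
\bN=\bL_{1}(\bL_{1}^{+}\bN)+(\bP\bN\bL_{2}^{+})\bL_{2}.
\]
Replacing the outer factors $\bL_{1}$ and $\bL_{2}$ by $\bL^{*}$ turns the
right side into an element of $T$. Thus $\bN-\bR\in T$, where
\[
\bR=(\bL_{1}-\bL^{*})\bL_{1}^{+}\bN+\bP\bN\bL_{2}^{+}(\bL_{2}-\bL^{*}).
\]
By \eqref{eq:pinv} and $\spec{\bP}\le1$, we have
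$\spec{\bR}\le\xi\spec{\bN}$. Therefore, by \eqref{eq:coh},
\[
\mx{\bN}\le\xi\spec{\bN-\bR}+\spec{\bR}
\le(2\xi+\xi^{2})\spec{\bN}\le3\xi\spec{\bN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
The function $F$ is continuous and has bounded sublevel sets, so it attains its
minimum on the closed set
\[
\mathcal{B}=\{(\bL,\bS):\spec{\bS-\bS^{*}}\le\lambda/2\}.
\]
Let $(\bL,\bS)$ be any minimizer of $F$ on $\mathcal{B}$.

\emph{Step 1: the low rank component.} The set $\mathcal{B}$ does not constrain
$\bL$, so $\bL=\mathcal{D}_{\lambda}(\bSig_{n}-\bS)$ by \eqref{eq:lstep}.
Moreover,
\[
\spec{(\bSig_{n}-\bS)-\bL^{*}}\le\spec{\bE}+\spec{\bS-\bS^{*}}\le\lambda.
\]
By Weyl's inequality, at most $r$ singular values of $\bSig_{n}-\bS$ exceed
$\lambda$, so $\rank(\bL)\le r$. Since $\mathcal{D}_{\lambda}$ moves a matrix
by at most $\lambda$, we also have $\spec{\bL-\bL^{*}}\le2\lambda$. Thus
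$\bL\in\mathcal{L}$, and Lemma \ref{lem:flat} applied to $\bL$ and $\bL^{*}$
gives
\[
\rank(\bL)=r,\qquad\mx{\bL-\bL^{*}}\le6\xi\lambda\le2\rho/3.
\]

\emph{Step 2: the sparse component.} By Step 1,
\[
\mx{(\bSig_{n}-\bL)-\bS^{*}}\le\mx{\bE}+\mx{\bL-\bL^{*}}\le\rho.
\]
Hence $\bS'=\mathcal{T}_{\rho}(\bSig_{n}-\bL)$ vanishes wherever $\bS^{*}$
does, and $\mx{\bS'-\bS^{*}}\le2\rho$. As $\bS'-\bS^{*}\in\Omega$,
\eqref{eq:coh} gives
\begin{equation}\label{eq:inside}
\spec{\bS'-\bS^{*}}\le2\mu\rho\le\lambda/3.
\end{equation}
So $(\bL,\bS')\in\mathcal{B}$, and therefore $F(\bL,\bS)\le F(\bL,\bS')$. The
uniqueness in \eqref{eq:sstep} forces $\bS=\bS'$. Every minimizer on
$\mathcal{B}$ thus has the five properties displayed in the theorem.

\emph{Step 3: removing the constraint.} By \eqref{eq:inside}, $(\bL,\bS)$ is an
interior point of $\mathcal{B}$. It is then a local minimizer of the convex
function $F$, and hence a global one.

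Suppose that there is another global minimizer. The segment joining it to
$(\bL,\bS)$ consists of global minimizers, and it contains a point
$(\bL_{1},\bS_{1})\ne(\bL,\bS)$ of $\mathcal{B}$. Steps 1 and 2 apply to this
point, so $\bL_{1}\in\mathcal{L}$ and $\bS_{1}\in\Omega$. We must have
$\bL_{1}+\bS_{1}=\bL+\bS$, since otherwise strict convexity of
$|\cdot|_{F}^{2}$ would make $F$ smaller at the midpoint. Thus
$\bN=\bL_{1}-\bL=\bS-\bS_{1}$ is a nonzero element of $\Omega$, and
\eqref{eq:coh} and Lemma \ref{lem:flat} give
\[
\spec{\bN}\le\mu\mx{\bN}\le3\mu\xi\spec{\bN}.
\]
This is impossible, because \eqref{eq:det} implies $\mu\xi\le1/54$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to check the two noise bounds in \eqref{eq:det}. This is a standard
calculation, which we include to obtain explicit constants. It uses two
published facts.
\begin{enumerate}
\item If $Z\sim\chi_{m}^{2}$ and $x>0$, then
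$\mathbb{P}(|Z-m|>2\sqrt{mx}+2x)\le2e^{-x}$ \citep[Lemma 1]{LM00}.
\item There is a set $\mathcal{V}$ of at most $9^{p}$ unit vectors such that
$\spec{\bM}\le2\max_{\bv\in\mathcal{V}}|\bv^{T}\bM\bv|$ for every symmetric
$p\times p$ matrix $\bM$ \citep[Lemmas 5.2 and 5.4]{V12}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claim is vacuous for $p=1$, so let $n\ge p\ge2$. Put
$\bE=\bSig_{n}-\bSig^{*}$, $K=a+3$ and $m=n-1\ge n/2$. For a fixed vector $\bv$
of length at most one, $\bv^{T}\bSig_{n}\bv$ is the sample variance of $n$ iid
Gaussian variables. It therefore has the law of
$(\bv^{T}\bSig^{*}\bv)Z/m$ with $Z\sim\chi_{m}^{2}$, and
$\bv^{T}\bSig^{*}\bv\le1/\epsilon_{0}$. For $0<t\le n$,
\[
2\sqrt{Kt/m}+2Kt/m\le(2\sqrt{2}+4)K\sqrt{t/n}\le7K\sqrt{t/n}.
\]
Since $7K/\epsilon_{0}\le C_{1}/4$, the first fact with $x=Kt$ yields
\begin{equation}\label{eq:tail}
\mathbb{P}\left(|\bv^{T}\bE\bv|>\frac{C_{1}}{4}\sqrt{\frac{t}{n}}\right)
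\le2e^{-Kt}.
\end{equation}

Apply \eqref{eq:tail} with $t=p$ to the vectors in $\mathcal{V}$. Apply it with
$t=\log p$ to the $p^{2}$ nonzero vectors
$\bv_{\pm}=(\be_{i}\pm\be_{j})/2$, $i\le j$, and note that
$E_{ij}=\bv_{+}^{T}\bE\bv_{+}-\bv_{-}^{T}\bE\bv_{-}$. Outside an event of
probability at most $2\cdot9^{p}e^{-Kp}+2p^{2-K}<3p^{-a}$, we obtain
\[
\spec{\bE}\le\frac{C_{1}}{2}\sqrt{\frac{p}{n}}\le\frac{\lambda}{2},\qquad
\mx{\bE}\le\frac{C_{1}}{2}\sqrt{\frac{\log p}{n}}
\le\frac{\xi\lambda}{2}\le\frac{\rho}{3}.
\]

The other two inequalities in \eqref{eq:det} restate the range of $\gamma$.
Condition \eqref{eq:signal} implies \eqref{eq:weak}, because $\xi\le1$ and
$6\mu\rho\le\lambda$. Under \eqref{eq:weak}, Theorem \ref{thm:det} gives
uniqueness, the rank and both error bounds. It also gives $\hat{S}_{ij}=0$ when
$S_{ij}^{*}=0$, and $|\hat{S}_{ij}-S_{ij}^{*}|\le2\rho<|S_{ij}^{*}|$ otherwise.
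Hence $\sign(\hat{\bS})=\sign(\bS^{*})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Since $\bu\be_{p}^{T}\in T$, we have $\xi\ge1/\sqrt{p-1}$. Every $\bN\in T$
equals $\bu\bu^{T}\bN+(\bI-\bu\bu^{T})\bN\bu\bu^{T}$, so
$\xi\le2/\sqrt{p-1}$, and the range for $\sigma$ is nonempty for large $p$.
Condition \eqref{eq:det} holds because $\mu=0$, $\spec{\bE}=\lambda/2$ and
$\mx{\bE}\le\xi\lambda/2$.

Suppose that $(\hat{\bL},\mathbf{0})$ minimizes $F$. By \eqref{eq:lstep} and
\eqref{eq:sstep}, $\hat{\bL}=\mathcal{D}_{\lambda}(\bSig_{n})$ and
$\mx{\bSig_{n}-\hat{\bL}}\le\rho$. The last diagonal entry of $\bSig_{n}$ is
zero, so $\hat{L}_{pp}\le\rho$. On the other hand, the largest eigenvalue
$\tau$ of $\bSig_{n}$ satisfies
$2\lambda\le\sigma\le\tau\le\sigma+\lambda/2\le5\sigma/4$, and its eigenvector
is $2\tau\bu+\lambda\be_{p}$. All other singular values are at most $\lambda/2$
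by Weyl's inequality. Consequently,
\[
\hat{L}_{pp}=\frac{(\tau-\lambda)\lambda^{2}}{4\tau^{2}+\lambda^{2}}
\ge\frac{2\lambda^{2}}{17\tau}\ge\frac{8\lambda^{2}}{85\sigma}
>\frac{\lambda^{2}}{11\sigma}\ge9\xi\lambda=\rho,
\]
which is a contradiction.
\end{proof}

\end{document}
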